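# Safe Online Control with Changing Affine Constraints: Matching Bounds on the Required Preview

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a known linear system with bounded disturbances, adversarial convex costs, and affine constraints that change over time. Each constraint is announced $L$ stages ahead and may never be violated. We assume that some unknown strongly stable linear policy meets all the constraints with margin $\epsilon_*$. We show that a preview of order $\epsilon_*^{-1}\log T$ suffices for $O(\sqrt{T/\epsilon_*})$ regret against safe, strongly stable linear policies. On a two-state system, this order of preview is necessary, even under uniform noise. The bounds agree in their exponents. On that system, for a fixed margin, a benchmark of unit response delay, and $L$ above a threshold of order $1/\epsilon_*$, the minimax regret is $\Theta(\sqrt T+T(1-\epsilon_*)^{L})$ under $\pm1$ noise and $\Theta(\sqrt T+T(1-\epsilon_*)^{2L})$ under uniform noise. A four-state system shows that a threshold of order $1/\epsilon_*$ is needed for any safe algorithm to exist.

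## 1. Introduction

Online learning can control a physical system under changing objectives while respecting its operating limits. In many applications the limits change too. A data center receives a temporary power cap, a building switches to a narrower comfort band, or a vehicle approaches a narrower lane. Such changes usually come with a warning, and a designer needs to know how early the warning must be.

We consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad \|w_t\|_\infty\le 1, \tag{1}$$
with stage-dependent affine constraints that are revealed $L$ stages before they apply. There are two goals: (i) low regret against the best safe linear policy in hindsight, and (ii) satisfaction of every constraint under every disturbance.

Li, Das, and Li (2021) achieve both goals for known, time-invariant constraints. Their algorithm, OGD-BZ, changes its policy slowly and keeps a thin buffer to absorb the resulting errors. A new constraint can force a large policy change by a deadline, which a thin buffer cannot absorb. This leads to the following question.

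*Q: How far can the assumption of known, time-invariant constraints be relaxed without losing safety or $\sqrt T$ regret?*

**Our Contributions.** The answer depends on the margin $\epsilon_*$ of a strictly safe policy and on two further quantities. The *delay* $\tau$ measures how late the benchmark policies load the constraints after a disturbance. Strong stability always bounds it. The *boundary mass* $\psi(\delta)$ measures how much of the noise lies within $\delta$ of its bound. Let $q=1-\epsilon_*/\tau$.

- On a two-state system with $\tau=1$ and i.i.d. noise, every safe algorithm has regret at least $q(T-L-1)\psi(q^{L+1})$. This occurs with one fixed, known cost, on a run in which the constraints never change (Theorem 3).
- For every system, once $L\ge L_0=O(1/\epsilon_*)$, our algorithm is safe and has regret $O(\sqrt{T/\epsilon_*}+T\psi(q^{L-L_0}))$. It knows neither the strictly safe policy nor the noise law (Theorems 1 and 2).
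- On a four-state system, no safe algorithm exists if $L<1/(2\epsilon_*)-3/2$ and $T\ge L+2$ (Theorem 4).

The preview terms in the first two bounds therefore match for each marginal noise law, up to constant factors and a shift in $L$ that does not depend on $T$. To our knowledge, these are the first matching bounds on the constraint preview needed for safe online control.

**Related Work.**

*Online control with fixed constraints.* Policy regret under adversarial disturbances was studied by Agarwal et al. (2019). Jiang, Hutchinson, and Alizadeh (2025) extend OGD-BZ to fixed convex constraints and adversarial disturbances. We borrow slow policy variation, and mixing with a strictly safe policy, from their paper and from Li, Das, and Li (2021).

*Changing constraints.* Liu, Yang, and Ying (2023) reveal each constraint after the action. For convex costs they obtain $\tilde O(\sqrt T)$ regret when violations may cancel, and $\tilde O(T^{2/3})$ regret and violation when they may not. Their benchmark need only be feasible on the realized disturbances. Zhou and Tzoumas (2023) avoid violations and bound dynamic regret, assuming that a safe action exists at every stage. Our lower bounds measure the cost of keeping such an action available.

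*Preview.* The value of additional preview of the *disturbances* decays exponentially, both for quadratic cost (Yu et al. 2020) and for the size of invariant sets (Liu and Ozay 2023). The latter is the closest result on safety that we know. It does not consider costs or learning.

*Techniques.* We use the closed-loop responses of Wang, Matni, and Doyle (2019). Clipping a disturbance and assigning its two parts to different responses is due to Yu and Ho (2020). Our learner is dual averaging (Nesterov 2009) on nested sets; see Sarkar and Chakrabartty (2026) for recent work on nested feasible sets. Theorem 3 uses the classical fact that a saturated unstable plant leaves the edge of its controllable region slowly (Hu and Lin 2001). The main new ingredient is a schedule that widens the buffer ahead of each forced policy change at the best possible geometric rate.

**Notations and Conventions.** We write $z_t=(x_t,u_t)\in\mathbb R^{n+m}$, $(a)_+=\max(a,0)$, and $0^0=1$. The norm $\|\cdot\|_1$ of a row vector is the sum of its absolute entries. Unless stated otherwise, $O(\cdot)$ hides factors polynomial in $n$ and in the parameters $\kappa,\gamma^{-1},\kappa_D,G$ below.

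## 2. Problem Formulation

Each stage $t\in\{0,\dots,T\}$ has a cost $c_t$ and a finite list $\mathcal C_t$ of pairs $(D,d)$ with $\|D\|_2\le\kappa_D$. Each pair requires $D^\top z_t\le d$. We set $\mathcal C_t=\emptyset$ for $t>T$. Before choosing $u_t$, the agent sees $x_0,\dots,x_t$, the costs $c_0,\dots,c_{t-1}$, and the lists $\mathcal C_0,\dots,\mathcal C_{t+L}$.

Under a linear policy $u_t=-Kx_t$,
$$z_t^K=\sum_{k=0}^{t-1}\Phi^{[k]}(K)\,w_{t-1-k},\qquad \Phi^{[k]}(K)=\begin{bmatrix}I\\-K\end{bmatrix}(A-BK)^k .$$
The largest possible value of $D^\top z_t^K$ is therefore $\sum_{k<t}\|D^\top\Phi^{[k]}(K)\|_1$.

**Definition 1 (Safety and delay).** For $\Phi=\Phi(K)$, consider the conditions
$$\sum_{k<t}\|D^\top\Phi^{[k]}\|_1\le d-\epsilon,\qquad \sum_{k<t}k\,\|D^\top\Phi^{[k]}\|_1\le\tau. \tag{2}$$
The policy $K$ is *$\epsilon$-strictly safe* if the first holds for all $t$ and all $(D,d)\in\mathcal C_t$. It is *safe* if this is true with $\epsilon=0$. It has *delay at most $\tau$* if the second holds for all these constraints.

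**Benchmark Policy and Policy Regret.** Fix $\kappa\ge1$ and $\gamma\in(0,1]$. A policy $K$ is *$(\kappa,\gamma)$-strongly stable* if $A-BK=U^{-1}HU$ with $\|H\|_2\le1-\gamma$ and $\|U\|_2,\|U^{-1}\|_2,\|K\|_2\le\kappa$.

Let $\mathcal K$ be the class of safe, strongly stable policies, as in Li, Das, and Li (2021). Let $\mathcal K_\tau\subseteq\mathcal K$ contain those with delay at most $\tau$. Define
$$r=1-\frac\gamma2,\qquad R=2\kappa^3\sqrt{\frac n\gamma},\qquad b=\frac{2\sqrt nR}{\gamma},\qquad \bar\tau=\frac{16\kappa_D\sqrt nR}{\gamma^2}.$$
Section 3 shows that $\mathcal K_{\bar\tau}=\mathcal K$, so the choice $\tau=\bar\tau$ imposes no restriction.

For fixed costs and constraints and i.i.d. disturbances, define
$$\mathrm{Reg}=\mathbb E\sum_{t=0}^Tc_t(z_t)-\inf_{K\in\mathcal K_\tau}\mathbb E\sum_{t=0}^Tc_t(z_t^K),\qquad \psi(\delta)=\max_i\mathbb E\,(|w_{t,i}|-1+\delta)_+ .$$
For $\delta\in[0,1]$, we have $\psi(\delta)=\delta$ under $\pm1$ noise and $\psi(\delta)=\delta^2/2$ under uniform noise on $[-1,1]^n$.

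**Assumptions and Definitions.** The agent knows $A,B,T,L$ and the parameters $\kappa,\gamma,\kappa_D,G,\epsilon_*,\tau$. Since a margin can always be lowered, we take $0<\epsilon_*\le\tau\le\bar\tau$. We set $q=1-\epsilon_*/\tau$.

**Assumption 1.** Each $c_t$ is convex, and its subgradients on $\{\|z\|_2\le b\}$ have norm at most $G$.

**Assumption 2.** Some $K_*\in\mathcal K_\tau$ is $\epsilon_*$-strictly safe. We call such a constraint sequence *admissible*.

**Definition 2 (Safe algorithm).** An algorithm is *safe* if it meets all constraints for every admissible constraint sequence, all costs satisfying Assumption 1, and all disturbances in $[-1,1]^n$. A randomized algorithm must do so almost surely on each such input.

## 3. Preliminaries

### 3.1 Closed-Loop Responses

A *response* is a list $\Phi=(\Phi^{[0]},\dots,\Phi^{[T-1]})$ of $(n+m)\times n$ matrices whose state rows satisfy
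$$[I\ \ 0]\,\Phi^{[0]}=I,\qquad [I\ \ 0]\,\Phi^{[k+1]}=[A\ \ B]\,\Phi^{[k]}. \tag{3}$$
On lists of matrices we use the Euclidean norm $\|\Phi\|^2=\sum_kr^{-2k}\|\Phi^{[k]}\|_F^2$. All projections and subgradients in this space refer to this norm.

For a strongly stable $K$, we have $\|\Phi^{[k]}(K)\|_F^2\le2n\kappa^6(1-\gamma)^{2k}$. Since $1-\gamma\le r^2$, it follows that $\|\Phi(K)\|\le R$.

Let $\omega_k=\kappa_D\sqrt nR\,r^k$. Every list satisfies $\|\Phi^{[k]}\|_F\le r^k\|\Phi\|$, so
$$\|D^\top\Phi^{[k]}\|_1\le\omega_k\frac{\|\Phi\|}{R},\qquad \Big\|\sum_{k<t}\Phi^{[k]}w_{t-1-k}\Big\|_2\le b\,\frac{\|\Phi\|}{R}. \tag{4}$$
If $N\ge4/\gamma$, then $r2^{1/N}\le r(1+1/N)\le1-\gamma/4$. Hence
$$\sum_{k\ge0}k\,2^{k/N}\omega_k\le\bar\tau. \tag{5}$$
In particular, $\mathcal K_{\bar\tau}=\mathcal K$.

### 3.2 Projections

Projection onto a nonempty closed convex set $\Omega$ is 1-Lipschitz. The projection $Q$ of a point $Y$ minimizes $F(\Phi)=\frac12\|\Phi\|^2-\langle Y,\Phi\rangle$ over $\Omega$, and
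$$F(\Phi)\ge F(Q)+\tfrac12\|\Phi-Q\|^2\qquad\text{for all }\Phi\in\Omega. \tag{6}$$

## 4. Online Algorithm Design

The algorithm keeps a learned response and a strictly safe fallback response. The fallback handles the outermost part of each disturbance, which we call the buffer. The buffer is normally thin, and it widens before a forced policy change.

The parameters are
$$N=\Big\lceil\max\Big(\frac{96\bar\tau}{\epsilon_*},\frac4\gamma\Big)\Big\rceil,\qquad J=\Big\lceil\frac TN\Big\rceil,\qquad \zeta=\frac1{\sqrt J},\qquad \eta=\frac{\zeta R^2}{GbN}.$$
We assume $L\ge4N$ and set $M=L-4N$ and $\delta=q^M$. For $0\le j<J$, *block $j$* consists of the stages $jN<t\le\min((j+1)N,T)$.

**Step 1: Nested Search Spaces.** Let $\Omega_j^\epsilon$ be the set of responses of norm at most $R$ that satisfy (2) for every constraint of every stage $t\le(j+2)N$. These sets are compact and convex, and they shrink as $j$ grows. Each $\Omega_j^0$ contains $\Phi(K)$ for all $K\in\mathcal K_\tau$. Each $\Omega_j^{\epsilon_*}$ contains $\Phi(K_*)$.

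Let $\Pi_j$ be the projection onto $\Omega_j^0$. The fallback $V_j$ is the point of least norm in $\Omega_j^{\epsilon_*}$.

**Step 2: Slowly Varying Responses.** Define $f_t(\Phi)=c_t(\sum_{k<t}\Phi^{[k]}w_{t-1-k})$. The learned response $Q_j$ is given by
$$Y_t=-\eta\sum_{s=1}^{t-1}g_s,\qquad Q_j=\Pi_j(Y_{jN+1}),\qquad g_t\in\partial f_t(Q_j)\ \text{ for $t$ in block $j$}.$$
By (4), $\|g_t\|\le Gb/R$, so $\|\eta g_t\|\le\zeta R/N$. Set $Q_{-1}=Q_0$ and $V_{-1}=V_0$. During block $j$ we use the interpolations
$$P_t=Q_{j-1}+\tfrac{t-jN}{N}(Q_j-Q_{j-1}),\qquad S_t=V_{j-1}+\tfrac{t-jN}{N}(V_j-V_{j-1}).$$
For the constraints of stage $t$, convexity shows that $P_t$ satisfies (2) with $\epsilon=0$ and $S_t$ satisfies it with $\epsilon=\epsilon_*$.

**Step 3: An Anticipatory Buffer.** For $1\le j<J$, we forecast the movement in block $j$ by
$$\mu_j(Y)=\frac1{2R}\max\big(\|\Pi_jY-\Pi_{j-1}Y\|,\ \|V_j-V_{j-1}\|\big)\in[0,1].$$
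Each forecast contributes one copy of the profile
$$\varphi(i)=\begin{cases}0,& i\le-2N-M,\\ \delta\,(i+2N+M)/N,&-2N-M<i\le-N-M,\\ q^{-N-i},&-N-M<i\le-N,\\ 1,&-N<i\le0,\\ 2^{-i/N},&i>0.\end{cases}$$
We call the second piece the *linear phase* and the third the *geometric phase*. The buffer width is
$$\lambda_t=\frac1{12}\Big(\delta+4\zeta+\sum_{j=1}^{J-1}\mu_j(Y_t)\,\varphi(t-jN)\Big). \tag{7}$$
A nonzero term has $(j+2)N<t+4N+M=t+L$, so $\lambda_t$ uses only announced constraints. Lemma 1 below shows that $\lambda_t\in[0,1]$.

**Step 4: Splitting the Disturbance.** At stage $t$, clip each coordinate of $w_{t-1}$ to $[-(1-\lambda_t),\,1-\lambda_t]$. Call the result $w^{\rm in}_{t-1}$, and let $w^{\rm out}_{t-1}=w_{t-1}-w^{\rm in}_{t-1}$. The action $u_t$ is defined by the last $m$ rows of
$$z_t=\sum_{k<t}\Big(P_{t-k}^{[k]}\,w^{\rm in}_{t-1-k}+S_{t-k}^{[k]}\,w^{\rm out}_{t-1-k}\Big). \tag{8}$$
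By (3) and induction on $t$, the first $n$ rows equal the true state. The two parts of $w_{t-1}$ have sup norms at most $1-\lambda_t$ and $\lambda_t$, so $\|z_t\|_2\le b$.

> **Algorithm 1: Dual Averaging with Anticipatory Buffers (DA-AB)**
>
> Play $u_0=0$. For $t=1,\dots,T$:
> 1. Observe $x_t$ and $\mathcal C_{t+L}$, and recover $w_{t-1}$ from (1).
> 2. If $t$ opens block $j$, compute $Q_j$ and $V_j$.
> 3. Compute $P_t$, $S_t$ and $\lambda_t$, split $w_{t-1}$, and play $u_t$ from (8).
> 4. Observe $c_t$ and set $Y_{t+1}=Y_t-\eta g_t$.

**Remark 1.** Each projection is a convex program of size polynomial in $T$, the dimensions, and the number of constraints. We have not tried to reduce this computational cost.

## 5. Theoretical Results

**Safety and Policy Regret of DA-AB.**

**Theorem 1 (Safety).** *If $L\ge4N$, then DA-AB is safe.*

**Theorem 2 (Regret bound).** *Let $L\ge4N$, and let Assumptions 1 and 2 hold. For every disturbance sequence in $[-1,1]^n$ and every $K\in\mathcal K_\tau$, DA-AB satisfies*
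$$\sum_{t=0}^T\big(c_t(z_t)-c_t(z_t^K)\big)\le16Gb\sqrt{NT}+\frac{2Gb}{\sqrt n}\,\mathcal E,$$
*where $\mathcal E=\sum_{t<T}\sum_{i=1}^n(|w_{t,i}|-1+q^{L-4N})_+$. In particular, for i.i.d. disturbances,*
$$\mathrm{Reg}\le16Gb\sqrt{NT}+2Gb\sqrt n\;T\,\psi(q^{L-4N}).$$

**Lower Bounds.** For $q\in(0,1)$, let $\Sigma_q$ be the system with state $(y,p)$, a scalar action, and dynamics
$$y_{t+1}=w_{t,1},\qquad p_{t+1}=\frac{p_t+u_t}{q}+y_t+w_{t,2}. \tag{9}$$
Its *base constraints* are $|y_t|,|p_t|,|u_t|\le2$ at every stage. We take $\kappa=2$, $\gamma=1/2$, $\kappa_D=1$, $G=2$, $\tau=1$ and $\epsilon_*=1-q$.

**Theorem 3 (Regret lower bound).** *On $\Sigma_q$, let the disturbances be i.i.d. over time, with any common law for their two coordinates. Let $T\ge L+1$. Every safe algorithm satisfies the following when run on the base constraints.*

*(a) For the fixed cost $c_t=|p+u|$,*
$$\mathrm{Reg}\ge q\,(T-L-1)\,\psi(q^{L+1}).$$

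*(b) For some cost sequence satisfying Assumption 1, $\mathrm{Reg}\ge q\,\psi(1)\sqrt T/4$.*

*Both bounds remain valid, with $q=1-\epsilon_*$, for any $\tau\in[1,\bar\tau]$.*

**Theorem 4 (Impossibility of safety).** *There is a system with $n=4$ and $m=2$ that has no safe algorithm whenever $L<\frac1{2\epsilon_*}-\frac32$ and $T\ge L+2$. Here $\kappa=2$, $\gamma=1/2$, $\kappa_D=1$ and $\tau\in[1,\bar\tau]$.*

Both constructions constrain states and actions separately, as in Li, Das, and Li (2021). We first combine the bounds for their benchmark.

**Corollary 1 (The full class $\mathcal K$).** *Take $\tau=\bar\tau$.*

*(a) Under Assumptions 1 and 2, if $L\ge4N+\frac{\bar\tau}{2\epsilon_*}\ln T$, then DA-AB is safe and has regret $O(\sqrt{T/\epsilon_*})$ on every disturbance sequence.*

*(b) On $\Sigma_{1-\epsilon_*}$ with $\epsilon_*\le1/2$, uniform noise and $L\le T/2-1$, every safe algorithm has worst-case regret at least $\frac T{32}e^{-4\epsilon_*L}$.*

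*Proof.* In (a), $\delta\le T^{-1/2}$, so $\mathcal E\le n\sqrt T$. In (b), Theorem 3(a) gives the bound $\frac T4(1-\epsilon_*)^{2L+3}$. Now use $1-\epsilon_*\ge\max(\frac12,e^{-2\epsilon_*})$. ∎

For $\tau=1$, the exponents agree exactly.

**Corollary 2 (Minimax regret).** *Fix $\Sigma_q$ with $\tau=1$. Fix a noise law as in Theorem 3 with $\psi(\delta)=\Theta(\delta^\alpha)$ on $(0,1]$. For $4N\le L\le T/2-1$, the smallest worst-case regret of a safe algorithm is*
$$\Theta\big(\sqrt T+Tq^{\alpha L}\big).$$
*The same holds for all $L\ge4N$ once $T$ is large. Regret $O(\sqrt T)$ is attainable if and only if*
$$L\ge\frac{\ln T}{2\alpha\ln(1/q)}-O(1).$$
*The constants depend only on $q$ and the noise law, and the last also on the constant in the regret target.*

*Proof.* Both $\psi(q^{L+1})$ and $\psi(q^{L-4N})$ are $\Theta(q^{\alpha L})$, so Theorems 1–3 give the rate. If $L>T/2-1$, then $Tq^{\alpha L}=O(1)$, and the proof of Theorem 3(b) does not involve $L$. If $L<4N$, Theorem 3(a) gives linear regret for any safe algorithm. ∎

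**Discussions.** There are three regimes. With preview below order $1/\epsilon_*$, safety can be impossible. With a sufficiently long constant preview, safety is always possible, but regret on $\Sigma_q$ is linear whenever the support of the noise reaches its bound. With preview proportional to $\log T$, every regret exponent in $[1/2,1)$ occurs. Uniform noise needs asymptotically half the preview of $\pm1$ noise.

Theorem 2 also gives two cases in which constant preview suffices for $\sqrt T$ regret. One is $\epsilon_*=\tau$, where $q=0$. The other is noise that stays a fixed distance from its bound.

### 5.1 Proof of Theorem 1

For $0\le j<J$, define the actual movement and its weighted sums by
$$\Delta_j=\frac{\max(\|Q_j-Q_{j-1}\|,\|V_j-V_{j-1}\|)}{2R},$$
$$\Lambda_t=\sum_j\Delta_j\,\varphi(t-jN),\qquad \Lambda_t^-=\sum_{j:\,jN<t}\Delta_j\,\varphi(t-jN).$$
Since $\Delta_0=0$, sums over $j$ run over $1\le j<J$ unless indicated otherwise. The next two lemmas are proved in Section 6. The first says that the forecasts are accurate.

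**Lemma 1 (Forecast error).** *For $1\le s,t\le T$:*

*(i) $\sum_{j\in\mathbb Z}\varphi(t-jN)\le6$. Hence $\lambda_t\in[0,1]$. Also, $\sum_{i\in\mathbb Z}\varphi(i)\le6N$.*

*(ii) $|\mu_j(Y_t)-\mu_j(Y_s)|\le\zeta|t-s|/N$.*

*(iii) $\sum_j\mu_j(Y_t)\varphi(t-jN)\le\Lambda_t+21\zeta$, and $\sum_{jN<t}\mu_j(Y_t)\varphi(t-jN)\ge\Lambda_t^--6\zeta$.*

Fix $t\ge1$ and $(D,d)\in\mathcal C_t$. For $k<t$, put $a_k=\|D^\top P_t^{[k]}\|_1$ and $a_k'=\|D^\top S_t^{[k]}\|_1$. Step 2 and (4) give
$$\sum_ka_k\le d,\qquad\sum_ka_k'\le d-\epsilon_*,\qquad\sum_kk\,a_k\le\tau,\qquad|a_k-a_k'|\le\omega_k. \tag{10}$$
Define the *slack* of a real sequence $h$ by
$$\sigma(h)=\epsilon_*h_t-\sum_{k<t}(h_t-h_{t-k})(a_k-a_k').$$
The first term is the margin supplied by a buffer $h$, and the second is the margin consumed by changing it. Since $\sigma$ is linear, we can treat each profile separately.

**Lemma 2 (Slack of one profile).** *Let $h_s=\varphi(s-jN)$ and $i=t-jN$. If $i$ is in the linear phase, then $\sigma(h)\ge-\epsilon_*\delta$. For every other $i\le0$, $\sigma(h)\ge0$. For $i>0$, $\sigma(h)\ge\epsilon_*\varphi(i)/2$.*

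*Proof of Theorem 1.* Stage 0 is safe because $z_0=0=z_0^{K_*}$. For the constraint fixed above, (8) and (4) give
$$D^\top z_t\le\sum_{k<t}\big[(1-\lambda_{t-k})a_k+\lambda_{t-k}a_k'\big]+E_t,$$
where
$$E_t=\sum_{k<t}\frac{\omega_k}{R}\max\big(\|P_t-P_{t-k}\|,\|S_t-S_{t-k}\|\big).$$
Write $\lambda_{t-k}=\lambda_t-(\lambda_t-\lambda_{t-k})$ and apply (10). This yields
$$D^\top z_t\le d-\sigma(\lambda)+E_t. \tag{11}$$

We first bound $E_t$. If stage $s$ lies in block $j$, both responses move by at most $2R\Delta_j/N$ between stages $s-1$ and $s$. If also $t-k<s\le t$, then $0<t-jN\le k+N$. Thus $\varphi(t-jN)\ge2^{-1-k/N}$, which gives $\Delta_j\le2^{1+k/N}\Lambda_t^-$. By (5),
$$E_t\le\frac4N\sum_kk\,2^{k/N}\omega_k\,\Lambda_t^-\le\frac{4\bar\tau}{N}\Lambda_t^-\le\frac{\epsilon_*}{24}\Lambda_t^-. \tag{12}$$

To bound $\sigma(\lambda)$, we freeze the forecasts at $Y_t$. For $1\le s\le t$, write
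$$12\lambda_s=\delta+4\zeta+\sum_j\mu_j(Y_t)\varphi(s-jN)+e_s.$$
Lemma 1(i) and (ii) give $|e_{t-k}|\le6\zeta k/N$. In particular $e_t=0$, so $\sigma(e)\ge-6\zeta\bar\tau/N\ge-\epsilon_*\zeta$.

At most one $j$ has $t-jN$ in the linear phase, and $0\le\mu_j\le1$. Lemma 2 and Lemma 1(iii) therefore give
$$12\,\sigma(\lambda)\ge\epsilon_*(\delta+4\zeta)-\epsilon_*\delta+\frac{\epsilon_*}{2}(\Lambda_t^--6\zeta)-\epsilon_*\zeta=\frac{\epsilon_*}{2}\Lambda_t^-.$$
By (12), $\sigma(\lambda)\ge E_t$. Then (11) gives $D^\top z_t\le d$. ∎

### 5.2 Proof of Theorem 2

Let $\Phi=\Phi(K)$, and let $j(t)$ be the block of stage $t$. Stage 0 contributes nothing, so the cost difference equals
$$\underbrace{\sum_{t=1}^T\big[c_t(z_t)-f_t(Q_{j(t)})\big]}_{\text{Part i}}+\underbrace{\sum_{t=1}^T\big[f_t(Q_{j(t)})-f_t(\Phi)\big]}_{\text{Part ii}}.$$
New constraints can make the movements $\Delta_j$ large, which increases Part i. A negative term in Part ii pays for this.

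**Lemma 3.** $\displaystyle\text{Part i}\le GbN\Big(\frac5\zeta+4\sum_j\Delta_j\Big)+\frac{2Gb}{\sqrt n}\,\mathcal E.$

*Proof.* Both arguments of $c_t$ lie in the ball of radius $b$. By (8), their difference is
$$\sum_{k<t}(P_{t-k}-Q_{j(t)})^{[k]}w_{t-1-k}+\sum_{k<t}(S_{t-k}-P_{t-k})^{[k]}w^{\rm out}_{t-1-k}. \tag{13}$$
Interpolation gives
$$\sum_t\|P_t-Q_{j(t)}\|\le2RN\sum_j\Delta_j,\qquad\sum_{t>k}\|P_t-P_{t-k}\|\le2Rk\sum_j\Delta_j.$$
Since $N\ge4/\gamma$, the norms of the first sum in (13) total at most
$$2R\sqrt n\sum_kr^k(N+k)\sum_j\Delta_j\le3bN\sum_j\Delta_j.$$

The norms of the second sum total at most $(2b/\sqrt n)\sum_t\|w^{\rm out}_{t-1}\|_2$. We have $|w^{\rm out}_{t-1,i}|=(|w_{t-1,i}|-1+\lambda_t)_+$, and Lemma 1(iii) gives $\lambda_t\le\delta+(25\zeta+\Lambda_t)/12$. Moreover, $T\zeta\le N/\zeta$ and $\sum_t\Lambda_t\le6N\sum_j\Delta_j$. Hence
$$\sum_t\|w^{\rm out}_{t-1}\|_2\le\mathcal E+\frac{\sqrt nN}{12}\Big(\frac{25}\zeta+6\sum_j\Delta_j\Big).$$
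Adding the two totals and multiplying by $G$ proves the lemma. ∎

**Lemma 4.** $\displaystyle\text{Part ii}\le\frac{GbN}{\zeta}\Big(2-\sum_j\Delta_j^2\Big).$

*Proof.* Let $\bar g_j$ be the sum of $\eta g_t$ over block $j$, so that $\|\bar g_j\|\le\zeta R$. The point $Q_j$ minimizes
$$F_j(\Psi)=\tfrac12\|\Psi\|^2+\sum_{l=0}^{j-1}\langle\bar g_l,\Psi\rangle$$
over $\Omega_j^0$. Define $Q_J$ in the same way, and put $\rho_j=\|Q_{j+1}-Q_j\|$. Since $Q_{j+1}\in\Omega_j^0$, inequality (6) gives
$$F_{j+1}(Q_{j+1})-F_j(Q_j)\ge\langle\bar g_j,Q_j\rangle+\tfrac12\rho_j^2-\zeta R\rho_j\ge\langle\bar g_j,Q_j\rangle+\tfrac14\rho_j^2-\zeta^2R^2 .$$
Sum over $0\le j<J$, using $F_0\ge0$, $F_J(Q_J)\le F_J(\Phi)$ and $J\zeta^2=1$. By convexity of each $f_t$,
$$\eta\cdot\text{Part ii}\le\sum_{j=0}^{J-1}\langle\bar g_j,Q_j-\Phi\rangle\le\tfrac32R^2-\tfrac14\sum_{j=0}^{J-1}\rho_j^2 .$$
Applying (6) with $Y=0$ gives $\|V_j-V_{j-1}\|^2\le\|V_j\|^2-\|V_{j-1}\|^2$, so these squares sum to at most $R^2$. Therefore $4R^2\sum_j\Delta_j^2\le R^2+\sum_{j=0}^{J-1}\rho_j^2$. Substitute this and use $R^2/\eta=GbN/\zeta$. ∎

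To finish, add the two lemmas. Since $4\Delta_j-\Delta_j^2/\zeta\le4\zeta$, the cost difference is at most
$$11GbN\sqrt J+2Gb\,\mathcal E/\sqrt n.$$
If $T\ge N$, then $J\le2T/N$ and the theorem follows. If $T<N$, it follows from the trivial bound $2GbT$. Finally, $\mathbb E\,\mathcal E\le nT\psi(\delta)$ for i.i.d. disturbances. ∎

### 5.3 Proof of Theorem 3

Write $v_t=(p_t+u_t)/q+y_t$, so that $p_{t+1}=v_t+w_{t,2}$. We use two linear policies.

- The *prompt* policy $u=-p-qy$ has $v_t=0$. Its closed-loop matrix is zero and its delay is 0. It keeps $|y_t|,|p_t|\le1$ and $|u_t|\le1+q$.
- The *deferring* policy $u=-p$ has $v_t=y_t$. It keeps $|u_t|=|p_t|\le2$, and its delay is at most 1. Its closed-loop matrix $\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ has norm $1/2$ after conjugation by $\mathrm{diag}(2,1)$.

Both are $(2,\frac12)$-strongly stable, and both lie in $\mathcal K_1$ for the base constraints.

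Let $\mathcal C^{(s)}$ be the base sequence with the added constraint $|p_s|\le2-q$ at the single stage $s$. The prompt policy is $(1-q)$-strictly safe for $\mathcal C^{(s)}$ and for the base sequence. All these sequences are therefore admissible.

**Lemma 5 (A buffer is unavoidable).** *On the base constraints, every safe algorithm satisfies $|v_t|\le1-q^{L+1}$ almost surely, for all $t\le T-L-1$ and all past disturbances.*

*Proof.* Fix $t$ and $w_0,\dots,w_{t-1}$, and let $s=t+L+1$. Through stage $t$, the algorithm cannot distinguish the base sequence from $\mathcal C^{(s)}$. With the same random seed, it chooses the same $v_t$ on both.

Continue the run on $\mathcal C^{(s)}$ with $w_t=\dots=w_{s-1}=(1,1)$. Then $2-p_{t+1}=1-v_t$. For $t<l<s$ we have $y_l=1$, and safety requires $u_l\ge-2$. By (9),
$$2-p_{l+1}\le(2-p_l)/q.$$
Safety at stage $s$ now gives
$$q\le2-p_s\le q^{-L}(1-v_t).$$
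Thus $v_t\le1-q^{L+1}$. Continuing with $(-1,-1)$ instead gives the same bound on $-v_t$. ∎

*Proof of (a).* The deferring policy pays zero. For $1\le t\le T-L-1$, Lemma 5 shows that the algorithm pays
$$|p_t+u_t|=q\,|v_t-y_t|\ge q\,\big(|w_{t-1,1}|-1+q^{L+1}\big)_+. \tag{14}$$
Its other costs are nonnegative. Take expectations and sum over $t$.

*Proof of (b).* This is the standard random-sign argument. Take $c_t=|p+u+\beta_tqy|$, where the $\beta_t$ are independent fair bits. The action $u_t$ is chosen before $\beta_t$ is seen, so the algorithm's conditional expected cost is at least $q|y_t|/2$.

The deferring policy pays $q\beta_t|y_t|$, and the prompt policy pays $q(1-\beta_t)|y_t|$. For $t\ge1$, $\mathbb E|y_t|=\psi(1)$. Averaged over the bits, the regret is therefore at least $q\psi(1)\,\mathbb E|X|/2$, where $X=\sum_{t=1}^T(2\beta_t-1)$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{T/3}.$$
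Some choice of the bits attains at least the average.

Increasing $\tau$ preserves admissibility and keeps both policies in the benchmark, which proves the last statement. ∎

**Remark 2.** The proof applies even if the agent knows the strictly safe policy and the noise law, and knows that at most one stage is tightened. Nonsmooth costs are not essential either. Squaring (14) shows that the cost $(p+u)^2$ forces regret at least $q^{3L+5}(T-L-1)/3$ under uniform noise.

### 5.4 Proof of Theorem 4

Write $\epsilon=\epsilon_*$. The state is $(y,p^1,p^2,e)$ and the action is $(u^1,u^2)$. With $v_t^i=p_t^i+y_t+u_t^i$, the dynamics are
$$y_{t+1}=w_{t,1},\qquad p^i_{t+1}=v_t^i+w_{t,i+1},\qquad e_{t+1}=v_t^1+v_t^2-y_t+w_{t,4}.$$
Every stage requires $|u^1|,|u^2|\le2+\epsilon$ and $|e|\le1+\epsilon$. For $i\in\{1,2\}$, sequence $i$ also requires $|p^i_{L+2}|\le1+\epsilon$. All costs are zero.

Consider the policy $u^i=-p^i-y$, $u^{3-i}=-p^{3-i}$. It has $v^i=0$ and $v^{3-i}=y$. It therefore keeps $|p^i|,|e|\le1$ and $|u^1|,|u^2|\le2$, with delay at most 1. Its gain has norm $\sqrt2$, and the only nonzero entry of its closed-loop matrix is an off-diagonal 1. As in Section 5.3, it is $(2,\frac12)$-strongly stable. Hence both sequences are admissible.

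Suppose that an algorithm is safe. We use only finitely many runs, so we may fix a seed for which all of them satisfy the constraints. Let $w_0=(1,1,1,1)$, so that $y_1=1$. Through stage 1, the two sequences look identical.

The disturbance $w_1=(1,1,1,-1)$ is possible, so the constraint on $e_2$ forces $v_1^1+v_1^2\ge1-\epsilon$. Choose $i$ with $v_1^i\ge(1-\epsilon)/2$. Continue on sequence $i$ with every disturbance equal to $(1,1,1,1)$.

Then $p_2^i\ge1+(1-\epsilon)/2$. The action limit gives $p^i_{t+1}\ge p^i_t-\epsilon$ at each later stage. Consequently,
$$1+\epsilon\ge p^i_{L+2}\ge1+\frac{1-\epsilon}{2}-L\epsilon,$$
which implies $L\ge\frac1{2\epsilon}-\frac32$. ∎

## 6. Supplementary Proofs for Theorem 1

Both proofs use $N(1-q)=N\epsilon_*/\tau\ge96$. This gives $1/N\le1-q$ and $q^N\le1/2$.

### 6.1 Proof of Lemma 1

**Proof of (i).** Fix any integer $t$. For each $l\ge0$, exactly one number $i=t-jN$ lies in $(lN,(l+1)N]$, and it has $\varphi(i)\le2^{-l}$. Exactly one lies in $(-(l+1)N,-lN]$. That one has $\varphi(i)\le1$, and for $l\ge2$ it has $\varphi(i)\le q^{(l-2)N}\le2^{2-l}$.

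The two series sum to at most $2+4=6$. Since $\delta,\zeta,\mu_j\le1$, we get $0\le\lambda_t\le11/12$. Summing over the $N$ residues of $t$ gives the last claim.

**Proof of (ii).** Projections are 1-Lipschitz, so $\mu_j$ is $(1/R)$-Lipschitz. Also, $\|Y_t-Y_s\|\le\zeta R|t-s|/N$.

**Proof of (iii).** We have $\|Q_{j-1}-\Pi_{j-1}Y_{jN+1}\|\le\zeta R$, so $|\Delta_j-\mu_j(Y_{jN+1})|\le\zeta/2$. Together with (ii) and $N\ge2$, this gives
$$|\Delta_j-\mu_j(Y_t)|\le\zeta\,\big(1+|t-jN|/N\big).$$
On the two intervals indexed by $l$ in (i), the right side is at most $\zeta(l+2)$. After weighting by $\varphi$, the errors with $jN<t$ total at most
$$\zeta\sum_{l\ge0}(l+2)2^{-l}=6\zeta.$$
The remaining errors total at most
$$\zeta\sum_{l\ge0}(l+2)\min(1,2^{2-l})=15\zeta.$$
Both inequalities follow. ∎

### 6.2 Proof of Lemma 2

Suppose first that $i\le0$. The profile is nondecreasing up to $i$, so the terms with $a_k'$ can be dropped:
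$$\sigma(h)\ge\epsilon_*\varphi(i)-\sum_k\big(\varphi(i)-\varphi(i-k)\big)a_k .$$
Before the linear phase, all terms vanish. In the linear phase, $\varphi(i)-\varphi(i-k)\le k\delta/N$, so $\sigma(h)\ge-\tau\delta/N\ge-\epsilon_*\delta$.

After the linear phase, $\varphi(i)\ge\delta$. Each increment $\varphi(i')-\varphi(i'-1)$ with $i'\le i$ equals $0$, $\delta/N$ or $(1-q)\varphi(i')$. All three are at most $(1-q)\varphi(i)$. By (10),
$$\sigma(h)\ge\varphi(i)\Big(\epsilon_*-(1-q)\sum_kk\,a_k\Big)\ge\varphi(i)\big(\epsilon_*-(1-q)\tau\big)=0.$$

Now suppose that $i>0$. We claim that
$$|\varphi(i)-\varphi(i-k)|\le\varphi(i)\,\frac kN\,2^{k/N}.$$
If $\varphi(i-k)<\varphi(i)$, then $i-k<-N$. In that case $k>N$ and the difference is at most $\varphi(i)$, so the claim holds. Otherwise, use $\varphi(i-k)\le2^{k/N}\varphi(i)$ together with $2^x-1\le x2^x$ for $x\ge0$.

By the claim, (10) and (5),
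$$\sigma(h)\ge\varphi(i)\,(\epsilon_*-\bar\tau/N)\ge\epsilon_*\varphi(i)/2.\qquad∎$$

## 7. Conclusion and Future Work

When a strictly safe linear policy exists, safety and $\sqrt T$ regret extend to changing affine constraints that are announced on the order of $\epsilon_*^{-1}\log T$ stages ahead. This order cannot be improved in the worst case over systems. On our two-state example with the unit-delay benchmark, the required preview is determined up to an additive constant whenever the boundary mass of the noise follows a power law.

We have not shown that the dependence on the dimension, or the dependence of the $\sqrt T$ term on $\epsilon_*$, is optimal. Other open directions are (i) the optimal preview for an arbitrary given system, (ii) inaccurate announcements, and (iii) an implementation whose cost per stage is polylogarithmic in $T$.
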